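\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{How many patterns does a Blume-Emery-Griffiths\\ neural network recall?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Blume-Emery-Griffiths neural network, the Hebbian term recruits the neurons that one pattern leaves blank in order to recall further patterns, while the quadrupolar term rewards keeping them silent. We ask how many patterns are recalled when the energy is minimized over all configurations, with no retrieval ansatz. We prove that the threshold between serial and parallel recall is the activity $a=1/2$, for every number of stored patterns between two and a small multiple of the number of neurons. One pattern is recalled above the threshold, and exactly two just below it. When the quadrupolar term has weight $B\le1$, the number recalled follows the infinite staircase $\lceil d(1+Bd)/(B(1-d^2))\rceil$, where $d=1-a$. We prove this, away from the jumps, for all $B$ if $a\ge9/10$ and for all small $B$ if $a>1/2$. At $B=0$ we prove that the hierarchical ansatz of the multitasking Hopfield network gives the exact ground-state energy for $a\ge1/2$, which is the optimal range. The proofs read a configuration as a voting rule and bound its energy through the probability of an intransitive outcome.
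\end{abstract}

\section{Introduction}

Statistical mechanics describes an associative memory through the low-energy states of its Hamiltonian \cite{Hopfield}. For the Hopfield model at small load these states are known rigorously \cite{BGP}. The starting point is Bessel's inequality: the squared Mattis magnetizations sum to at most about one, and a stored pattern attains this bound.

This argument is lost when the patterns have blank entries. Agliari et al.\ \cite{Multi} found that the unused neurons then align with further patterns, with geometrically decreasing amplitudes. This hierarchical state is regarded as the global minimum at moderate dilution, on the evidence of stability analysis, simulations and comparisons with particular mixtures \cite{Multi,Fast}. We know of no proof that covers all competitors.

The Blume-Emery-Griffiths (BEG) network adds a silent neural state and a quadrupolar interaction. Its replica theory is developed in \cite{BV}, and the stability of single patterns is studied rigorously in \cite{LV,HL}. Recently Albanese, Alessandrelli, Barra and Cirillo \cite{AABC} showed that it also supports parallel recall, and that its two interactions compete. They compare the energy of one pattern with that of the full hierarchy, tune the relative weight of the two terms in simulations, and locate the loss of parallel recall numerically at activity $a\simeq0.5$ when two patterns are stored. Their simulations also show fewer non-zero magnetizations than in the diluted Hopfield model, where the hierarchy stops only at a depth of order $\ln N$, when the $N$ neurons are exhausted.

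This raises a question: \emph{if many patterns are available, how many does the network choose to recall?} We show that the competition selects a finite number, independent of $N$ and of the number $K$ of stored patterns, and we compute it in the following cases.
\begin{itemize}
\item For the Hamiltonian of \cite{AABC} the number is one for all $a>1/2$ and two just below $1/2$, and recall is parallel for every $a<1/2$ (Theorem \ref{th:half}).
\item As the quadrupolar term is weakened, the number increases by one at each of an explicit infinite sequence of first-order transitions (Theorem \ref{th:stair}). The plateaus are truncated hierarchies, which lie between the two states compared in \cite{AABC}.
\item Without the quadrupolar term, the ansatz of \cite{Multi} is exact for $a\ge1/2$. This amounts to a sharp Khintchine inequality with geometric extremal coefficients (Theorem \ref{th:zero}).
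\end{itemize}

The method comes from social choice. Regard each pattern as a voter who may abstain. A hierarchical state is then a lexicographic dictatorship, and such a rule never produces an intransitive ranking of three candidates. We adapt Kalai's Fourier proof of Arrow's theorem \cite{Kalai} to rankings with ties, choosing their law so that the resulting energy bound is attained by hierarchies of every depth. We also borrow from the study of first-level Fourier weight on the uniform cube. The bound of Fu, Wei and Yeung \cite{FWY} (see \cite{Yu} for later progress) is the starting point of Lemma \ref{lem:level}. The tests with $\cos\pi x$ and $\cos2\pi x$ used below appear, for the uniform cube, in \cite[Sec.~3]{Ky}; see also the work of Fang and Huang cited there.

Sec.~\ref{sec:gen} introduces the model and the basic inequality. Sec.~\ref{sec:half} determines the serial-parallel threshold and Sec.~\ref{sec:stair} the staircase. Two longer proofs are in the appendices.

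\section{Generalities}\label{sec:gen}

\subsection{The network and its recall depth}

Let $\Omega=\{-1,0,1\}$, let $a\in(0,1)$ be the activity and let $d=1-a$ be the dilution. The entries $\xi_i^\mu$, $i\le N$, $\mu\le K$, are independent and equal $0$ with probability $d$ and $\pm1$ with probability $a/2$ each. We write $\eta_i^\mu=(\xi_i^\mu)^2-a$ and $\xi_i=(\xi_i^\mu)_{\mu\le K}$. Constants $c,C$ never depend on $K$ or $N$.

\begin{definition}[Hamiltonian]
The order parameters of $\sigma\in\Omega^N$ are $\theta(\sigma)=(m,M)$, where
\[
m_\mu=\frac1{Na}\sum_i\xi_i^\mu\sigma_i,\qquad M_\mu=\frac1{Nad}\sum_i\eta_i^\mu\sigma_i^2 .
\]
For $B\in[0,1]$ the Hamiltonian is
\begin{equation}
\mathcal H(\sigma)=-\frac N2\|\theta(\sigma)\|^2,\qquad \|\theta\|^2:=a\sum_\mu m_\mu^2+B\,ad\sum_\mu M_\mu^2 .
\end{equation}
The Gibbs measure is proportional to $e^{-\beta\mathcal H}$, and a ground state is a minimizer of $\mathcal H$.
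\end{definition}

The case $B=1$ is the BEG network of \cite[Eq.~(2.2)]{AABC}. The case $B=0$ is the cost function of \cite{Multi}, up to a constant factor.

\begin{definition}[Hierarchical states]
Choose distinct labels $\mu_1,\dots,\mu_k$ and signs $\varsigma_1,\dots,\varsigma_k$. For $x\in\Omega^K$ let $f(x)$ be the first non-zero term of $\varsigma_1x_{\mu_1},\dots,\varsigma_kx_{\mu_k}$, or $0$ if there is none. We call both $f$ and the configuration $\sigma_i=f(\xi_i)$ hierarchical of depth $k$.
\end{definition}

Depth one is serial recall, $\sigma=\pm\xi^\mu$. At depth $k$ the non-zero limiting order parameters are $m_{\mu_j}=\varsigma_jd^{j-1}$ and $M_{\mu_j}=d^{k-1}$. Let $\Theta_k$ be the set of these vectors. Their squared norm is
\begin{equation}
W_k=\frac{1-d^{2k}}{1+d}+B\,k\,a\,d^{2k-1}.
\end{equation}

\begin{definition}[Recall depth]\label{def:depth}
The network with parameters $a$ and $B>0$ has recall depth $k$ if the following hold, each with probability tending to one as $N\to\infty$.
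\begin{enumerate}
\item[(a)] Let $\varepsilon>0$ and $k\le K\le\alpha_0N$, where $\alpha_0=\alpha_0(a,B,\varepsilon)>0$. Then $|N^{-1}\min\mathcal H+W_k/2|\le\varepsilon$. For all $\beta\ge\beta_0(a,B,\varepsilon)$, the configurations that differ in at most $\varepsilon N$ sites from a hierarchical state of depth $k$ have Gibbs measure at least $1-e^{-N}$.
\item[(b)] Let $k\le K\le cN/\ln N$, where $c=c(a,B)>0$. Then every ground state is exactly a hierarchical state of depth $k$.
\end{enumerate}
\end{definition}

\subsection{The one-neuron problem}

Let $\xi=(\xi^\mu)_{\mu\le K}$ and $\eta$ be the entries at one site. For $f:\Omega^K\to\Omega$ define $\theta(f)=(m,M)$ by
\begin{equation}\label{eq:mM}
m_\mu=\frac{\E[f\xi^\mu]}{a},\qquad M_\mu=\frac{\E[f^2\eta^\mu]}{ad}=\P(f=0\mid\xi^\mu=0)-\P(f=0\mid\xi^\mu\ne0),
\end{equation}
and put
\[
p=\P(f=0),\quad q=1-p,\quad u=a\sum_\mu m_\mu^2,\quad v=ad\sum_\mu M_\mu^2,\quad W(f)=u+Bv .
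\]
Any vector $\theta=(m,M)$ defines the fields $L=\sum_\mu m_\mu\xi^\mu$ and $Q=\sum_\mu M_\mu\eta^\mu$. For $\theta=\theta(f)$ these are orthogonal projections of $f$ and $f^2-q$, so
\begin{equation}\label{eq:bessel}
\E(f-L)^2=q-u,\qquad v\le pq .
\end{equation}
With the inner product associated with $\|\cdot\|$, set
\begin{equation}
F(\theta)=\max_f\langle\theta,\theta(f)\rangle=\E\max_{y\in\Omega}\,(yL+By^2Q),\qquad \Psi(\theta)=2F(\theta)-\|\theta\|^2 .
\end{equation}
Then $F(\theta)\le\sqrt2\|\theta\|$ and $\Psi(\theta(f))\ge W(f)$.

Vectors of different dimensions are compared by padding with zeros, and \emph{along every sequence below the dimension $K$ is arbitrary}. A \emph{rule} is an odd function $f:\Omega^K\to\Omega$. Rules $f_n$ \emph{approach depth $k$} if $\P(f_n\ne g_n)\to0$ for some hierarchical $g_n$ of depth $k$. By Bessel's inequality this implies $\dist(\theta(f_n),\Theta_k)\to0$.

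\begin{definition}[Rigidity]
The pair $(a,B)$, $B>0$, is $k$-rigid if $\liminf\Psi(\theta_n)\ge W_k$ implies $\dist(\theta_n,\Theta_k)\to0$.
\end{definition}

\begin{proposition}\label{prop:finite}
If $(a,B)$ is $k$-rigid, the network has recall depth $k$.
\end{proposition}

The proof uses standard concentration estimates and is given in Appendix \ref{app:finite}.

\begin{remark}[Rules suffice]\label{rem:rules}
Given $\theta$, choose a rule $f$ such that $f(x)$ maximizes $yL(x)+By^2Q(x)$ for every $x\neq0$. This is possible because $L$ is odd and $Q$ is even. Then
\[
\Psi(\theta)\le W(f)-\|\theta-\theta(f)\|^2+2d^K|Q(0)|,
\]
and padding $\theta$ beforehand makes the last term as small as we wish. Hence $(a,B)$ is $k$-rigid as soon as every sequence of rules with $\liminf W(f_n)\ge W_k$ approaches depth $k$.
\end{remark}

\subsection{Three coupled copies of the patterns}

Assume $d\le1/2$. A ranking of three candidates with ties is encoded by the triple $(\sgn(t_1-t_2),\sgn(t_2-t_3),\sgn(t_3-t_1))$. Let $\mathcal R\subset\Omega^3$ be the set of these thirteen triples, with probabilities
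\begin{equation}\label{eq:law}
\begin{array}{ll}
d^2 & \text{for }(0,0,0),\\
ad/2 & \text{for each permutation of }(0,1,-1),\\
a(1-2d)/6 & \text{for each non-constant triple of signs.}
\end{array}
\end{equation}
Draw the coordinates of $(\xi,\xi',\xi'')$ independently from this law. It is invariant under permutations and under a global change of sign, and each copy has the law of the patterns. In one coordinate,
\[
\E[\xi\xi']=-a\rho,\qquad \E[\xi\eta']=\E[\eta\eta']=0,\qquad \rho:=\frac{1+d}3\in\Big(\frac13,\frac12\Big].
\]
Expand a function $g$ in the product basis built from $1,\xi^\mu,\eta^\mu$, and write $g^e,g^o$ for its even and odd parts. With $\hat g(S)=\E[g\prod_{\mu\in S}(\xi^\mu/\sqrt a)]$ we obtain
\begin{equation}\label{eq:spectral}
[g]:=\E\, g(\xi)g(-\xi')=\sum_S\rho^{|S|}\hat g(S)^2=[g^e]+[g^o],\qquad \E\, g(\xi)g(\xi')=[g^e]-[g^o].
\end{equation}

For $y\in\Omega^3$ let
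\[
\phi(y)=1+y_1y_2+y_2y_3+y_3y_1-\tfrac13\#\{i<j:\ y_i=y_j=0\}.
\]
This function vanishes on $\mathcal R$. It equals $2/3$ if there are exactly two zeros, $2$ on permutations of $\pm(0,1,1)$, and $4$ on $\pm(1,1,1)$.

\begin{definition}[Intransitivity]
For a rule $f$, let $D(f)=\E\,\phi(f(\xi),f(\xi'),f(\xi''))$.
\end{definition}

\begin{lemma}\label{lem:triple}
For every rule,
\begin{align}
D&\ge\tfrac23\,\P\big((f(\xi),f(\xi'),f(\xi''))\notin\mathcal R\big),\label{eq:Dprob}\\
(1+d)u+p^2&\le1-D,\label{eq:main}\\
D&\ge q\big((1-\rho^2)p-d\big)+(1+d)(1-\rho^2)(q-u).\label{eq:Dlow}
\end{align}
\end{lemma}

\begin{proof}
The values of $\phi$ give \eqref{eq:Dprob}. The function $z=1-f^2$ is even and $f$ is odd, so $D=1-3[f]-[z]$. By \eqref{eq:spectral},
$\rho u\le[f]\le\rho u+\rho^3(q-u)$ and $p^2\le[z]\le p^2+\rho^2pq$. These bounds give \eqref{eq:main} and \eqref{eq:Dlow}.
\end{proof}

This already settles the case $B=0$.

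\begin{theorem}\label{th:zero}
Let $a\ge1/2$. For all $K$ and all real $c_1,\dots,c_K$,
\begin{equation}\label{eq:khin}
\Big(\E\Big|\sum_\mu c_\mu\xi^\mu\Big|\Big)^2\le\frac{1-d^{2K}}{1+d}\;\E\Big(\sum_\mu c_\mu\xi^\mu\Big)^2,
\end{equation}
with equality for $c_\mu=d^{\mu-1}$. If $B=0$ and $K=o(N)$, then in probability
\[
\frac1N\min\mathcal H=-\frac{1-d^{2K}}{2(1+d)}+o(1),
\]
which is the energy of the hierarchical ansatz. For $a<1/2$ and large fixed $K$ both statements fail.
\end{theorem}

\begin{proof}
Let $X=\sum c_\mu\xi^\mu$ and $f=\sgn X$. Then $\E|X|=a\sum c_\mu m_\mu\le(u\,\E X^2)^{1/2}$. Since $p\ge d^K$, \eqref{eq:main} gives \eqref{eq:khin}.

For $c_\mu=d^{\mu-1}$ and the corresponding hierarchical rule $g$ we have $\E|X|\ge\E[gX]=\E X^2=(1-d^{2K})/(1+d)$, so equality holds. If $d>1/2$ and $K$ is large, then $gX<0$ at $(1,-1,\dots,-1)$, as observed in \cite{Fast}. Then $\E|X|>\E[gX]$ and \eqref{eq:khin} fails.

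Finally, \eqref{eq:unif} in Appendix \ref{app:finite} gives $\max_\sigma\|\theta(\sigma)\|=\sup_{\|\theta\|=1}\E|L|+o(1)$.
\end{proof}

By convexity, the minimum at $B=0$ is the same for binary neurons. For $a=1/2$ and $K\to\infty$, \eqref{eq:khin} is a case of the classical bound on Gini's mean difference \cite{Glasser}.

\section{Serial versus parallel recall: the sharp threshold}\label{sec:half}

In this section $B=1$, so that $W_1=1-d^2$ and
\begin{equation}\label{eq:W21}
W_2-W_1=ad(1+d)(2d-1).
\end{equation}

\begin{theorem}\label{th:half}
The BEG network has the following properties.
\begin{enumerate}
\item[(i)] For every $a>1/2$ it has recall depth one.
\item[(ii)] There is an absolute constant $a_0<1/2$ such that for $a_0<a<1/2$ it has recall depth two.
\item[(iii)] For every $a<1/2$ there is $\alpha_0>0$ such that, for $2\le K\le\alpha_0N$ and with probability tending to one, every ground state satisfies
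\[
\min_\mu\sum_{\nu\ne\mu}\big(a\,m_\nu^2+ad\,M_\nu^2\big)\ge\tfrac12\,ad(1+d)(2d-1)>0.
\]
\end{enumerate}
\end{theorem}

We need two lemmas. By \eqref{eq:main}, a rule can compete with a single pattern only if $v$ reaches
\[
\Lambda(p):=1-d^2-\frac{1-p^2}{1+d}=ad-\frac{d^2-p^2}{1+d}.
\]
The first lemma, proved in Appendix \ref{app:level}, shows that for $p<d$ this happens at just one point.

\begin{lemma}\label{lem:level}
Let $a\ge1/2$, and let $f_n$ be rules with $p\to p_*<d$ and $v\ge\Lambda(p)-o(1)$. Then $a=1/2$, $p_*=1/4$, $v\to1/8$ and, after relabeling, $|M_1|,|M_2|\to1/2$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $f_n$ be rules with $\liminf W(f_n)\ge1-d^2$. If $a>1/2$, they approach depth one. If $a=1/2$, every subsequence has a further subsequence that approaches depth one or depth two.
\end{lemma}

\begin{proof}
Passing to a subsequence, assume $p\to p_*$.

\emph{Case $p_*\ge d$.} By \eqref{eq:bessel}, $W\le1-p^2-(q-u)$. Hence $p_*=d$, $\E(f_n-L)^2\to0$ and $\sum m_\mu^2\to1$. As $f_n$ is integer-valued,
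\[
\prod_\mu(d+a\cos2\pi m_\mu)=\E\cos2\pi(L-f_n)\to1 .
\]
Because $0<d<1$, we have $|d+a\cos2\pi t|\le\exp(-c\dist(t,\mathbb Z)^2)$ for some $c>0$. So $m$ is within $o(1)$ of an integer vector in $\ell^2$, and this vector has norm one. Thus $f_n$ is within $o(1)$ of some $\pm\xi^\mu$ in $L^2$.

\emph{Case $p_*<d$.} By \eqref{eq:main}, $v\ge\Lambda(p)+D/(1+d)-o(1)$, so Lemma \ref{lem:level} applies. Hence $a=1/2$, and $D\to0$ because $\Lambda(1/4)=1/8$. For $\mu=1,2$,
\[
\big|\P(f_n=0,\ \xi^\mu=0)-\P(f_n=0,\ \xi^\mu\ne0)\big|=|M_\mu|/2\to1/4=p_* .
\]
Up to probability $o(1)$, the set $\{f_n=0\}$ is therefore one of the four cells obtained by prescribing whether each of $\xi^1,\xi^2$ vanishes.

Suppose that the cell requires a non-zero coordinate. By \eqref{eq:law}, with probability bounded below $\xi$ and $\xi'$ lie in the cell while $\xi''$ does not. This produces exactly two zeros and contradicts $D\to0$. So the cell is $\{\xi^1=\xi^2=0\}$.

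For $y\in\Omega^2\setminus\{0\}$ let $g=f_n(y,\cdot)$. Condition on the event, of positive probability, that the first two coordinates of $\xi,\xi',\xi''$ are $y,-y,0$. With probability $1-o(1)$ we have $f_n(\xi'')=0$ and $f_n(\xi)\ne0$, and hence $f_n(\xi')=-f_n(\xi)$ by \eqref{eq:Dprob}. By oddness, $[g]\to1$. Since $[g]\le\frac12+\frac12(\E g)^2$, the function $g$ is asymptotically a constant sign.

Along a subsequence, $f_n$ thus converges to an odd function $f$ of two coordinates that vanishes only at the origin. For this function
\[
m_1=\tfrac12f(1,0)+\tfrac14\big(f(1,1)+f(1,-1)\big),\qquad m_2=\tfrac12f(0,1)+\tfrac14\big(f(1,1)-f(1,-1)\big).
\]
One of the two brackets vanishes, so one of $|m_1|,|m_2|$ is $1/2$. Since $u\ge3/4-1/8=5/8$, the other is $1$. Hence $f$ is hierarchical of depth two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
(i) Combine Lemma \ref{lem:rigid}, Remark \ref{rem:rules} and Proposition \ref{prop:finite}.

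(ii) We start with a local estimate. At $a=1/2$ the fields of depths one and two are, up to labels and signs,
\[
(L,Q)=\big(x_1,\ x_1^2-\tfrac12\big)\qquad\text{and}\qquad(L,Q)=\big(x_1+\tfrac12x_2,\ \tfrac12(x_1^2+x_2^2-1)\big).
\]
In both cases the hierarchical rule $f^*$ maximizes $yL+y^2Q$ at every $x$, with a gap of at least $1/2$. For $a$ near $1/2$ the gap is at least $1/4$.

Write $\theta=\theta(f^*)+\Delta$, let $L_\Delta,Q_\Delta$ be the fields of $\Delta$, and put $Y=2|L_\Delta|+|Q_\Delta|$. The fields of $\theta$ satisfy
\[
\max_y\,(yL+y^2Q)\le f^*L+(f^*)^2Q+(Y-\tfrac14)_+ .
\]
Now $(Y-\frac14)_+\le64Y^4$, and $\E Y^4\le C\|\Delta\|^4$ by independence. So there is an absolute $\tau>0$ such that, if $f^*$ has depth $j\in\{1,2\}$ and $\|\Delta\|\le\tau$,
\begin{equation}\label{eq:local}
\Psi(\theta)\le W_j-\|\Delta\|^2+C\|\Delta\|^4\le W_j-\tfrac12\|\Delta\|^2 .
\end{equation}

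Next couple the entries at activities $a$ and $1/2$ so that they differ with probability $1/2-a$, independently in each coordinate. For $(m,M)$ in a bounded subset of $\ell^2$, the fields change by $O(\sqrt{1/2-a})$ in $L^2$. Hence so does $\Psi$, uniformly in $K$. Moreover $\Psi(\theta)\ge0$ forces $\|\theta\|\le3$.

It follows that, for all $a$ close enough to $1/2$, every $\theta$ with $\Psi(\theta)\ge W_1$ lies within $\tau$ of $\Theta_1\cup\Theta_2$. Indeed, counterexamples with $a\to1/2$ would contradict Lemma \ref{lem:rigid} and Remark \ref{rem:rules} at $a=1/2$. For $a<1/2$ we have $W_2>W_1$, so \eqref{eq:local} gives $2$-rigidity, and Proposition \ref{prop:finite} applies.

(iii) Let $\omega$ be as in \eqref{eq:unif}. A ground state has $\|\theta(\sigma)\|\ge\sqrt{W_2}-\omega$. Since $|m_\mu|,|M_\mu|\le1$ in \eqref{eq:mM}, every $\theta$ supported on one label has $F(\theta)\le\sqrt{W_1}\|\theta\|$. By \eqref{eq:unif}, one label thus contributes at most $(\sqrt{W_1}+\omega)^2$ to $\|\theta(\sigma)\|^2$. For small $\alpha_0$ the claim follows from \eqref{eq:W21}.
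\end{proof}

\section{The role of the quadrupolar term: a staircase of depths}\label{sec:stair}

We now let $B$ vary. The energies $W_k$ and $W_{k+1}$ cross at
\begin{equation}
B_k=\frac{d}{k-(k+1)d^2}\quad(k\ge1),\qquad B_0:=\infty .
\end{equation}

\begin{theorem}\label{th:stair}
For every $a>1/2$ there is $k_0(a)$, equal to $1$ if $a\ge9/10$, with the following property. If $k\ge k_0(a)$, $B\le1$ and $B_k<B<B_{k-1}$, then the network has recall depth
\[
k=\Big\lceil\frac{d\,(1+Bd)}{B\,(1-d^2)}\Big\rceil .
\]
\end{theorem}

The proof removes the leading pattern and proceeds by induction. The next two lemmas show that imperfect recall of a leading pattern costs intransitivity, and that so does the absence of a leading pattern.

\begin{lemma}\label{lem:peel}
Let $f$ be a rule with $m_1=1-\varepsilon\ge1/2$, and let $f_0=f(0,\cdot)$. Then
\begin{equation}\label{eq:peel}
D(f)\ge d^2D(f_0)+a(1-2d)\,\varepsilon\,\big(a-\rho^2-(1-\rho^2)\varepsilon\big).
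\end{equation}
The last bracket is at least $0.33$ if $a\ge9/10$, and at least $1/8$ if $\varepsilon\le1/8$.
\end{lemma}

\begin{proof}
Let $g=f(1,\cdot)$, $z=1-g^2$ and $\delta=\E z$. Then $\E g=1-\varepsilon$, $\delta\le\varepsilon$, and $f(-1,x)=-g(-x)$. Condition on the first coordinate of the three copies. The value $(0,0,0)$ contributes $d^2D(f_0)$, and the permutations of $(0,1,-1)$ contribute a non-negative amount. By symmetry and \eqref{eq:spectral}, the six triples of signs contribute $a(1-2d)\Pi$, where
\[
\Pi=\E\,\phi\big(g(\xi),g(\xi'),-g(-\xi'')\big)=1-[g^e]-3[g^o]-[z^e]-\tfrac13[z^o].
\]
The function $h=1-g$ is non-negative, with $\E h^2=2\varepsilon-\delta$. From $\E\,h(\xi)h(-\xi)\ge0$ we get $O:=\E(g^o)^2\le\varepsilon-\delta/2$. Since $\rho/3\le\rho^2$,
\[
[g^e]\le(1-\varepsilon)^2+\rho^2(2\varepsilon-\delta-\varepsilon^2-O),\quad 3[g^o]\le(1+d)O,\quad [z^e]+\tfrac13[z^o]\le\delta^2+\rho^2\delta(1-\delta).
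\]
Inserting the bound on $O$ gives
\[
\Pi\ge\varepsilon\big(a-\rho^2-(1-\rho^2)\varepsilon\big)+\delta\Big(\frac{1+d-\rho^2}2-(1-\rho^2)\delta\Big),
\]
and the last term is non-negative because $\delta\le1/2$. The numerical bounds follow from $\rho^2\le0.135$ when $a\ge9/10$, and from $a-\rho^2\ge1/4$ in general.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $f$ be a rule.
\begin{enumerate}
\item[(i)] If $a\ge9/10$ and all $|m_\mu|<1/2$, then $D\ge q\,(0.07+0.52\,p)$.
\item[(ii)] If $a>1/2$, $\varepsilon_0>0$ and all $|m_\mu|<1-\varepsilon_0$, then $D\ge c\,q$, where $c=c(a,\varepsilon_0)>0$.
\end{enumerate}
\end{lemma}

Part (ii), which is needed only for $a<9/10$, uses two results from the literature. Call $g_1,g_2,g_3:\Omega^K\to\Omega$ a \emph{transitive triple} if $(g_1(x),g_2(x'),g_3(x''))\in\mathcal R$ whenever $(x_\mu,x'_\mu,x''_\mu)\in\mathcal R$ for all $\mu$.
\begin{itemize}
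\item \emph{Alekseev and Filmus} \cite[Thm.~1.10]{AF}. Fix a law with full support on $\mathcal R$. For every $t>0$ there is $t'>0$, independent of $K$, with the following property. If the outputs of three functions lie in $\mathcal R$ with probability at least $1-t'$, then each function can be changed on a set of probability at most $t$ so that they form a transitive triple. Their theorem requires that each position can be modified arbitrarily in some element of $\mathcal R$ without leaving $\mathcal R$. This holds because all permutations of $(1,-1,y)$, $y\in\Omega$, lie in $\mathcal R$.
\item \emph{Wilson} \cite{Wilson}. If each member of a transitive triple takes both values $\pm1$, there is a dictator or an inverse dictator: for some $\mu$ and some sign $\varsigma$, $g_j(x)=\varsigma x_\mu$ whenever $x_\mu\ne0$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
(i) We have $\E\cos\pi L=\prod(d+a\cos\pi m_\mu)\ge0$. Where $f\neq0$, $\cos\pi L\le-1+\frac{\pi^2}2(L-f)^2$. Hence $0\le p-q+\frac{\pi^2}{2}(q-u)$, and so $q-u\ge(1-2p)_+/5$. Since $1-\rho^2\ge0.86$, \eqref{eq:Dlow} gives $D\ge q\big(0.86p-0.1+0.17(1-2p)\big)$.

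(ii) If $q\le1/5$, \eqref{eq:Dlow} gives $D\ge q/10$. Let $q>1/5$ and $t=\min(1/10,a\varepsilon_0/2)$. The law \eqref{eq:law} has full support because $d<1/2$. If $D\le2t'/3$, then \eqref{eq:Dprob} yields a transitive triple with $\P(g_j\ne f)\le t$. Each $g_j$ takes both values $\pm1$, because $\P(f=1)=\P(f=-1)>t$. Wilson's theorem then gives $|m_\mu|\ge1-2t/a\ge1-\varepsilon_0$ for some $\mu$, a contradiction. So $D>2t'/3$.
\end{proof}

Put $V=d^2\sum_\mu M_\mu^2=(d/a)v$ and $\gamma=d^2/(1-d^2)<1/3$. The following inequality is an equality for the hierarchical rules of depths $k$ and $k+1$.

\begin{lemma}\label{lem:key}
Suppose that $a\ge9/10$ and $k\ge1$, or that $a>1/2$ and $k$ is large enough in terms of $a$. Then there is $\kappa<k-\gamma$ such that every rule satisfies
\begin{equation}\label{eq:key}
V-(k-\gamma)p^2\le\gamma d^{2k}+\kappa D .
\end{equation}
\end{lemma}

\begin{proof}
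For a set $A$ of labels let $V_A=d^2\sum_{\mu\in A}M_\mu^2$. Put $\lambda=d/(2a)\le1/2$, and for $-1\le n\le k$ define
\[
\frac1{b_n}=\lambda+(1-\lambda)\frac{n+1}{k+1},\qquad \Phi_n(f)=\min_{|A|\le n+1}\big(V_A+b_nV_{A^c}\big)-(n-\gamma)p^2 .
\]
We prove by induction on $n$ that all rules, in all dimensions $K\ge0$, satisfy
\begin{equation}\label{eq:ind}
\Phi_n(f)\le\gamma d^{2n}+\kappa D(f).
\end{equation}
Since $b_k=1$, the case $n=k$ is \eqref{eq:key}. If $a\ge9/10$ we take $\kappa=0.95k$ and $\varepsilon_0=1/2$. Otherwise we take $\kappa=k/2$ and a number $\varepsilon_0(a)\le1/8$ fixed below. Call $f$ \emph{dominated} if $|m_\mu|\ge1-\varepsilon_0$ for some $\mu$.

For $n=-1$, $\Phi_{-1}=2v+(1+\gamma)p^2\le1+\gamma=\gamma d^{-2}$, because $2v\le2pq\le1-p^2$. Now let $n\ge0$.

\emph{Dominated rules.} We may assume $m_1=1-\varepsilon$ with $\varepsilon\le\varepsilon_0$. Mark the quantities of $f(0,\cdot)$ and $f(1,\cdot)$ by $0$ and $+$, and write $\delta=p_+\le\varepsilon$. Then
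\[
p=dp_0+a\delta,\qquad M_1=p_0-\delta,\qquad M_\mu=dM^0_\mu+aM^+_\mu\quad(\mu>1).
\]
By \eqref{eq:mM} and $d\le a$, we have $|dM_\mu^0|\le p_0$ and $|dM^+_\mu|\le\delta$. Let $A_0$ attain the minimum in $\Phi_{n-1}(f_0)$ and let $A=A_0\cup\{1\}$. Since $|A_0|\le n$,
\[
V_A\le d^2(p_0-\delta)^2+d^2V^0_{A_0}+n(2adp_0\delta+a^2\delta^2),
\]
and the last bracket equals $p^2-d^2p_0^2$. Using $\gamma a\le d$ and $\gamma a^2\le d^2$, we get
\begin{align*}
V_A-(n-\gamma)p^2&\le d^2\big(V^0_{A_0}-(n-1-\gamma)p_0^2\big)+d^2(\delta^2-2p_0\delta)+\gamma(2adp_0\delta+a^2\delta^2)\\
&\le d^2\big(V^0_{A_0}-(n-1-\gamma)p_0^2\big)+2d^2\delta^2 .
\end{align*}
For the other labels, the triangle and Cauchy-Schwarz inequalities give
\[
b_nV_{A^c}\le b_n\Big(d\sqrt{V^0_{A_0^c}}+a\sqrt{V^+}\Big)^2\le d^2b_{n-1}V^0_{A_0^c}+\frac{a^2V^+}{1/b_n-1/b_{n-1}} .
\]
Adding the two bounds,
\[
\Phi_n(f)\le d^2\Phi_{n-1}(f_0)+R,\qquad R:=2d^2\delta^2+\frac{(k+1)\,ad\,v^+}{1-\lambda}.
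\]
By induction, it suffices that $R$ is at most $\kappa$ times the last term of \eqref{eq:peel}.

If $a\ge9/10$, then $v^+\le\delta\le\varepsilon\le1/2$ and $\lambda\le1/18$. Hence $R\le0.23\,ka\varepsilon\le\kappa\cdot0.8a\cdot0.33\,\varepsilon$, as required.

For general $a$, H\"older's inequality gives $v^+\le\delta^{3/4}(\E (Q^+)^4)^{1/4}\le C\delta^{3/4}\sqrt{v^+}$. Hence $R\le C(a)\,k\varepsilon^{3/2}$. This is at most $\kappa a(1-2d)\varepsilon/8$ once $\varepsilon_0$ is small, and the choice of $\varepsilon_0$ does not depend on $k$.

\emph{Other rules.} Take $A=\emptyset$. Since $-(n-\gamma)p^2\le\gamma d^{2n}$, it suffices to show $b_nV\le\kappa D$. Note that $b_n\le\min(k+1,1/\lambda)$. If $a\ge9/10$, then $b_nV\le\frac29kpq\le\kappa D$ by Lemma \ref{lem:extract}(i). In general $b_nV\le2pq$, which is at most $\kappa D$ for $k\ge4/c(a,\varepsilon_0)$ by Lemma \ref{lem:extract}(ii).
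\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stair}]
Let $s=d/(B(1-d^2))$, so that $B=B_k$ corresponds to $s=k-\gamma$. By \eqref{eq:main} and direct computation,
\begin{equation}\label{eq:WV}
s\big((1+d)W(f)-1\big)\le V-sp^2-sD,\qquad s\big((1+d)W_j-1\big)=(j-s)d^{2j}.
\end{equation}
For $B_k<B<B_{k-1}$, the last expression has its unique maximum over $j\geq 0$ at $j=k=\lceil s+\gamma\rceil$, which is the formula in the theorem. Let $f_n$ be rules with $\liminf W(f_n)\ge W_k$. By Remark \ref{rem:rules} and Proposition \ref{prop:finite}, it suffices to show that they approach depth $k$.

Let $k\ge2$, so that $k-1-\gamma<s<k-\gamma$. We have $\gamma d^{2k-2}=(1+\gamma)d^{2k}$, so a convex combination of \eqref{eq:key} for $k-1$ and $k$ gives
\[
V-sp^2\le(k-s)d^{2k}+\kappa'D\qquad\text{with }\kappa'<s .
\]
Together with \eqref{eq:WV}, this forces $D(f_n)\to0$ and $\liminf p\ge\liminf V\ge(k-s)d^{2k}>0$.

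Consider any subsequence. If infinitely many of its terms are not dominated, Lemma \ref{lem:extract} gives $q\to0$ along them, so they approach depth zero. Otherwise, after relabeling and changing signs, Lemma \ref{lem:peel} gives $m_1\to1$ and $D(f_n(0,\cdot))\to0$. We then repeat the argument with the restrictions $f_n(0,\cdot)$. Each repetition multiplies $\liminf p$ by $1/d$, so the procedure stops. A further subsequence therefore approaches some finite depth $j$, and $W_j\ge W_k$ forces $j=k$.

Let $k=1$, $a\ge9/10$ and $B_1<B\le1$. By \eqref{eq:key} and \eqref{eq:WV}, all rules satisfy $W(f)\le W_1$ at weight $B_1$. The difference $W(f)-W_1$ is affine in the weight, so $\liminf W(f_n)\ge W_1$ also holds at weight $1$. Lemma \ref{lem:rigid} concludes the proof.
\end{proof}

\section{Conclusions and outlooks}

The value $a\simeq0.5$, found numerically in \cite{AABC} for two patterns, is exactly $1/2$. It remains the threshold when the number of patterns grows in small proportion to $N$, and on crossing it the network recalls just one additional pattern. In the range of Theorem \ref{th:stair}, an arbitrarily weak quadrupolar term cuts the hierarchy at a finite depth, asymptotic to $d/(B(1-d^2))$. These are statements about equilibrium, and they leave room for metastable states of other depths.

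Several points remain open. We have not evaluated $a_0$, nor $k_0(a)$ for $a<9/10$; we conjecture that $k_0(a)=1$ for all $a>1/2$. For $a\le a_0$ we show that recall is parallel but do not identify the ground states. The staircase formula cannot hold for all $a$. At $B=1$ and $a<1/3$ it would give depth at least three, and such a hierarchy is unstable because $d+d^2>1$. Finally, our results concern low temperatures, and it would be interesting to know whether recall is serial throughout the ordered phase when $a>1/2$.

\appendix

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

\emph{A uniform estimate.} Let
\[
F_N(\theta)=\max_\sigma\langle\theta,\theta(\sigma)\rangle=\frac1N\sum_i\big(|L(\xi_i)|+BQ(\xi_i)\big)_+ .
\]
The summands are independent, and their increments in $\theta$ have subgaussian norm at most $C\|\theta-\theta'\|$. Apply Dudley's inequality \cite[Thm.~8.1.6]{Ver} on the unit ball, which has dimension at most $2K$, and use homogeneity. With probability tending to one,
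\begin{equation}\label{eq:unif}
|F_N(\theta)-F(\theta)|\le\omega\|\theta\|\quad\text{for all }\theta,\qquad \omega=C\big(\sqrt{K/N}+N^{-1/4}\big).
\end{equation}
This estimate does not use rigidity, and it also holds for $B=0$.

\emph{A gap.} Let $f^*$ be hierarchical of depth $k$, viewed as a function on $\Omega^k$, and let $L^*,Q^*$ be the fields of $\theta^*=\theta(f^*)$. We claim that $f^*(x)$ is the unique maximizer of $yL^*(x)+By^2Q^*(x)$. Otherwise, changing $f^*$ at one point gives a function with parameters $\theta'\ne\theta^*$ and $\langle\theta^*,\theta'\rangle\ge\|\theta^*\|^2$. Then $\Psi(\theta')\ge\|\theta'\|^2>W_k$, whereas rigidity would force $\theta'\in\Theta_k$. This proves the claim. Let $g>0$ be the smallest gap. It also follows that $F(\theta^*)=W_k=\sup\Psi$.

\emph{Property (a).} Let $\omega\le1/2$ and $\theta=\theta(\sigma)$. From $\|\theta\|^2\le F_N(\theta)$ and \eqref{eq:unif} we get $\|\theta\|\le2$ and
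\[
\|\theta\|^2\le2F_N(\theta)-\|\theta\|^2\le\Psi(\theta)+4\omega .
\]
Testing \eqref{eq:unif} at $\theta^*$ gives $\max_\sigma\|\theta(\sigma)\|^2\ge W_k-4\omega$. This proves the claim about the energy.

Let $0<\tau<\sqrt a\,d^{k-1}$. By rigidity there is $t>0$ such that $\Psi(\theta)\ge W_k-3t$ implies $\dist(\theta,\Theta_k)<\tau$. Choose $\alpha_0$ so small that eventually $4\omega\le t$. If $\|\theta(\sigma)\|^2\ge W_k-2t$, then $\theta(\sigma)$ is within $\tau$ of some $\theta^*\in\Theta_k$. By the choice of $\tau$, this vector involves only stored patterns. If $\sigma$ differs in $n$ sites from the corresponding hierarchical state $\sigma^*$, then
\[
g\,n/N\le F_N(\theta^*)-\langle\theta^*,\theta(\sigma)\rangle\le2(\omega+\tau).
\]
So $n\le\varepsilon N$ if $\tau$ and $\alpha_0$ are small. All remaining configurations have energy at least $\min\mathcal H+Nt/2$. Their total Gibbs measure is at most $3^Ne^{-\beta Nt/2}$, which is below $e^{-N}$ for large $\beta$.

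\emph{Property (b).} Let $K\le cN/\ln N$. We claim that, with probability tending to one, the fields of $\theta(\sigma^*)$ at $\xi_i$ are within $g/6$ of $L^*(\xi_i)$ and $Q^*(\xi_i)$, for every site $i$ and every hierarchical state $\sigma^*$ of depth $k$.

The parameters of the $k$ recalled patterns concentrate by Hoeffding's inequality. Condition on these patterns and on $\xi_i$. The other patterns contribute to each field a self-interaction of size $O(K/N)$, plus at most $KN$ independent centered terms of size $O(1/N)$. A deviation thus has probability at most $Ce^{-c'N/K}$. For small $c$, a union bound over at most $N(2K)^k$ choices proves the claim.

Now let $\sigma$ be a ground state. By the proof of (a), it differs from some $\sigma^*$ in $n\le\varepsilon N$ sites, with $\varepsilon$ as small as we wish. With $\Delta=\theta(\sigma)-\theta(\sigma^*)$, the claim gives
\[
0\le\|\theta(\sigma)\|^2-\|\theta(\sigma^*)\|^2=2\langle\theta(\sigma^*),\Delta\rangle+\|\Delta\|^2\le-g\,n/N+\|\Delta\|^2 .
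\]
By \cite[Thm.~4.4.5]{Ver} and a union bound over sets of sites, with probability tending to one all $n\times K$ submatrices of $(\xi_i^\mu)$ and $(\eta_i^\mu)$, for all $n\geq1$, have squared operator norm at most $C(K+n\ln(eN/n))$. Hence
\[
\|\Delta\|^2\le C\,\frac nN\Big(\frac KN+\varepsilon\ln\frac e\varepsilon\Big).
\]
For small $\varepsilon$ and large $N$, this forces $n=0$. \qed

\section{Proof of Lemma \ref{lem:level}}\label{app:level}

\emph{An integer-valued function that is almost linear.} Let $z=1-f_n^2$. Let $\zeta_\mu$ be independent, equal to $\pm1$ with probability $d$ each and to $0$ otherwise. Define $\xi_\pm$ by setting $\xi_\pm^\mu=0$ if $\zeta_\mu=\pm1$, and letting $\xi^\mu_\pm$ be an independent random sign otherwise. Both vectors have the law of the patterns. Put
\[
h=z(\xi_+)-z(\xi_-)\in\Omega,\qquad \ell=\sum_\mu M_\mu\zeta_\mu .
\]
By \eqref{eq:mM}, $\E[h\zeta_\mu]=2dM_\mu$, so $\ell$ is an orthogonal projection of $h$. As $\E h^2\le2p$,
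\begin{equation}\label{eq:r}
\E(h-\ell)^2\le r:=2p-2d\sum_\mu M_\mu^2=2p-\frac{2v}a .
\end{equation}
Let $p_1=1-d-d^2\ge1/4$. The hypothesis on $v$ becomes
\[
0\le\limsup r\le r_*:=\frac{2(d-p_*)(p_*-p_1)}{1-d^2}.
\]
Hence $p_1\le p_*<d$, which implies $d>\sqrt2-1>2/5$. Also $d-p_1\le2d-\frac34\le\frac14$ and $2/(1-d^2)\le8/3$. Therefore
\begin{equation}\label{eq:rstar}
r_*\le\tfrac23(p_*-p_1),\qquad r_*\le\tfrac23(d-p_1)^2\le\frac{8d-3}{24}\le\frac1{24}.
\end{equation}

The variable $\Delta_\mu=\frac12(h|_{\zeta_\mu=1}-h|_{\zeta_\mu=-1})$ has mean $M_\mu$, and $\zeta_\mu(\Delta_\mu-M_\mu)$ is the part of $h-\ell$ that is odd in $\zeta_\mu$. So $r\ge2d\operatorname{Var}\Delta_\mu$. Moreover $\Delta_\mu$ takes values in $\frac12\mathbb Z$, where the polynomials $t(t-\frac12)$ and $(t-\frac12)(t-1)$ are non-negative. Taking expectations,
\begin{equation}\label{eq:var}
\frac r{2d}\ge|M_\mu|\big(\tfrac12-|M_\mu|\big),\qquad \frac r{2d}\ge\big(|M_\mu|-\tfrac12\big)\big(1-|M_\mu|\big).
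\end{equation}

\emph{Eventually all $|M_\mu|<3/4$.} Suppose that, along a subsequence, $|M_1|=1-y$ with $0\le y\le1/4$. Put $t=\sum_{\mu>1}M_\mu^2$ and $w=p/d$, which is eventually below $1$. By \eqref{eq:r} and \eqref{eq:var}, $w\ge1-\frac32y+t$. Using $\frac13\ge\frac43y$,
\[
\tfrac13+\tfrac23w^2-\sum_\mu M_\mu^2\ge\tfrac12y^2+\big(\tfrac13-2y\big)t+\tfrac23t^2\ge\tfrac13y^2+\tfrac23\big(t-\tfrac y2\big)^2 .
\]
On the other hand, $\Lambda(p)/(ad)=1-\frac d{1-d^2}(1-w^2)\ge\frac13+\frac23w^2$. The hypothesis on $v$ then forces $y\to0$. Hence $\liminf w\ge1$, contrary to $p_*<d$.

\emph{The coefficients are close to $0$ or $\pm1/2$.} Call $\mu$ \emph{large} if $|M_\mu|>1/4$, and let $e_\mu=\dist(|M_\mu|,\{0,\frac12\})\le1/4$. The function $\cos\sqrt t$ on $[0,\pi^2]$, continued by $-1$, is convex and non-increasing. Eventually $2\pi\sqrt r\le1.3$ by \eqref{eq:rstar}, so Jensen's inequality gives
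\begin{equation}\label{eq:prod}
\prod_\mu(1-2d+2d\cos2\pi M_\mu)=\E\cos2\pi(\ell-h)\ge\cos(2\pi\sqrt r)>\tfrac14 .
\end{equation}
Every factor thus has modulus above $1/4$. The factor of a large label is below $1-2d<1/5$, so it is negative, and the other factors are positive. Hence the number of large labels is even.

For $0\le t\le\pi/2$ we have $1-2d+2d\cos t\le e^{-dt^2}$. This follows by taking logarithmic derivatives, since $(\sin t)/t\ge1-t^2/6\ge1-2d(1-\cos t)$. Also $\cos t\ge e^{-0.8t^2}$ on $[0,1.3]$, because $-t^{-2}\ln\cos t$ is increasing and is below $0.79$ at $t=1.3$. Each factor in \eqref{eq:prod} has modulus at most $1-2d+2d\cos2\pi e_\mu$. Therefore
\begin{equation}\label{eq:e}
2d\sum_\mu e_\mu^2\le1.6\,r .
\end{equation}

\emph{There are at most two large labels.} For any $j$ labels, $2d\sum|M_\mu|\le\E|\zeta_1+\dots+\zeta_j|$, because $|h|\le1$. By Jensen's inequality this is at most the same expectation for random signs, which is $1$ for $j=2$ and $3/2$ for $j=4$.

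Eventually $r/(2d)<1/16$, and by \eqref{eq:var} a large label has $|M_\mu|\ge\frac14+(\frac1{16}-\frac r{2d})^{1/2}$. Four large labels would give $2d+(4d^2-32dr)^{1/2}\le3/2$, that is,
\[
r\ge\frac{3(8d-3)}{128d}\ge\frac3{64}(8d-3).
\]
For large $n$ this contradicts \eqref{eq:rstar}, since $3/64>1/24$.

\emph{Conclusion.} If the large labels are $1$ and $2$, then $\sum M_\mu^2=\sum e_\mu^2+|M_1|+|M_2|-\frac12$. Hence $2d\sum M_\mu^2\le1.6\,r+1-d$. By \eqref{eq:e}, the same bound holds if no label is large. So $2p\le a+2.6\,r$, and \eqref{eq:rstar} gives
\[
2(p_*-p_1)+(1-2d)(1+d)=2p_*-a\le2.6\,r_*\le1.8\,(p_*-p_1).
\]
This forces $d=1/2$, $p_*=p_1=1/4$ and $r\to0$. By \eqref{eq:r}, $v\to1/8$ and $\sum M_\mu^2\to1/2$. By \eqref{eq:e}, there are eventually exactly two large labels, and their coefficients tend to $1/2$ in modulus. \qed

\end{document}
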